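# Mixed-Criticality Scheduling with Many Levels via Average Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed-criticality system every job has $L$ increasingly pessimistic estimates of its workload. When an estimate proves wrong, only the more critical jobs must still meet their deadlines. We determine how fast the speed needed to match a clairvoyant scheduler grows with $L$. To our knowledge, the best previous bound was $O(L/\log L)$. For implicit-deadline sporadic tasks we show that the optimal speedup is $(1+o(1))\ln\ln L$. For general jobs it is $\Theta(\log L)$. The algorithm adapts a robustification principle from learning augmented speed scaling, and the lower bounds hold against every scheduling policy.

## 1 Introduction

Real-time systems must meet deadlines although the running times of their jobs are not known exactly. Reserving the most pessimistic estimate for every job is safe but wasteful. Vestal [10] therefore proposed to use several estimates, and to guarantee each job only under the estimates that match its importance. This *mixed-criticality* model has since been studied intensively (see the survey [7]). Its estimates can be read as a sequence of predictions, each taking over when the previous one fails.

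**Problem.** Suppose that the jobs guaranteed at each of the $L$ levels fit on a processor of speed 1. A clairvoyant scheduler knows which level is the right one and needs nothing more. A real scheduler finds out only by running the jobs, and by then it may have spent its time on jobs that no longer matter. The *speedup factor* is the speed that compensates for this. Its optimal value is known for two levels [3, 4]. We ask how it grows with $L$.

**Contributions.** We answer this question in both standard models.

| Model | Lower bound | Upper bound |
|---|---|---|
| Implicit-deadline tasks | $\ln\ln L-O(1)$ | $\ln\ln L+3\ln\ln\ln L+O(1)$ |
| General jobs | $\log_2L-3$ | $4\log_2L+O(\sqrt{\log L})$ |

Both upper bounds come from one algorithm, which needs no advance knowledge of release times. It extends to any number of processors. For the semi-clairvoyant variant [1] we obtain the sharp answer $(1+o(1))\log_2L$. The results are asymptotic and do not improve the known constants for small $L$. The leading constant for general jobs remains open.

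**Related work.** For general jobs, Baruah et al. [3] showed that worst-case reservations have speedup $L$. They also showed that the priority rule OCBP has speedup $\Theta(L/\log L)$, the root of $x^L=(1+x)^{L-1}$. This is optimal among fixed-priority policies, and for $L=2$ among all policies. For implicit-deadline tasks, the algorithm EDF-VD has the optimal speedup $4/3$ for two levels and has been analyzed for up to 13 levels [4]. We know of no earlier $o(L/\log L)$ upper bound in either model, and of no unbounded lower bound for unrestricted policies, although we have not surveyed the most recent real-time literature.

Our starting point is the work of Bamas, Maggiori, Rohwedder and Svensson [2] on energy minimization with one prediction. They give up a small fraction of each window, and use it to keep every job below a fixed multiple of its speed under the Average Rate heuristic of Yao, Demers and Shenker [11]. This limits the harm of a wrong prediction at every instant. Such a pointwise bound suits our problem because it does not accumulate over successive failures. They obtain it by convolution, whereas we impose it directly, relative to the work that execution has already confirmed.

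The resulting exponential growth resembles multiplicative updates in online covering [6]. Shortened deadlines [4] and processor sharing [8] are established tools in mixed-criticality scheduling. Trimming windows to dyadic intervals is also standard (see, e.g., [5]).

## 2 Model and Preliminaries

**Problem definition.** A job $j$ has a window $W_j=[r_j,d_j)$, a criticality $\chi_j\in\{1,\dots,L\}$, and estimates $0\le c_j(1)\le\dots\le c_j(L)$, where $c_j(\ell)=c_j(\chi_j)$ for $\ell\ge\chi_j$. Its real workload $p_j\in[0,c_j(\chi_j)]$ is revealed only when the job has received that much work.

A *scenario* fixes all real workloads. Its *level* is the least $\ell$ such that $p_j\le c_j(\ell)$ for all $j$. A job is *required* if its criticality is at least this level. A policy is *correct* if, in every scenario, it finishes all required jobs within their windows. A policy of speed $s$ may process jobs at any rates that sum to at most $s$. Appendix D shows that running one job at a time is enough.

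In the *general jobs* model, the instance is a finite set of jobs. In the *sporadic* model, it is a finite set of tasks. A task $\tau$ releases jobs at unknown times at least $T_\tau$ apart, and these times are part of the scenario. Its jobs have criticality $\chi_\tau$, estimates $c_\tau$, and windows of length $D_\tau\le T_\tau$. Deadlines are *implicit* if $D_\tau=T_\tau$ for all tasks.

An instance is *feasible* if a clairvoyant scheduler of speed 1 can handle it. That is, for every release sequence, level $\ell$ and interval $I$,
$$\sum_{j:\ \chi_j\ge\ell,\ W_j\subseteq I}c_j(\ell)\le|I|.\tag{1}$$
For implicit deadlines this is equivalent [9] to
$$\sum_{\tau:\ \chi_\tau\ge\ell}c_\tau(\ell)/T_\tau\le1\quad\text{for all }\ell.\tag{2}$$

**Definition 1 (Optimal speedup).** The optimal speedup of a model is the infimum of all $s$ such that every feasible instance with $L$ levels has a correct policy of speed $s$.

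Our lower bounds on this quantity are Theorems 8 and 9 in Appendix B.

**The current prediction.** Let $\ell(t)$ be the least $\ell$ such that, at time $t$, every finished job has $p_j\le c_j(\ell)$ and every released unfinished job has received less than $c_j(\ell)$ work. We use three immediate facts:

- The function $\ell(t)$ is nondecreasing.
- It never exceeds the level of the scenario.
- By time $t$, no job $j$ has received more than $c_j(\ell(t))$ work.

A job is *pending* if it is released, unfinished, and satisfies $\chi_j\ge\ell(t)$. In particular, a required job is pending from its release until it finishes.

## 3 Algorithm

The algorithm has two building blocks. The first groups jobs into classes and makes the work done on each class grow exponentially. The second gives each class some initial work from which to grow.

### 3.1 An Average Rate Rule

A *$(\gamma,N)$-trimming* maps every window $W$ to a half-open subinterval of length at least $|W|/\gamma$. In addition, for every time $t$ and every $h>0$, at most $N$ distinct images contain $t$ and have length in $(h,2h]$. The next lemma is proved in Appendix C.

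**Lemma 2.**

(a) For every integer $1/\delta\ge4$ there is a $\big(1/(1-2\delta),\,16/\delta^2\big)$-trimming.

(b) There is a $(4,1)$-trimming in which all windows with the same image $B$ lie in one interval of length $4|B|$.

Fix a trimming. The jobs whose windows are mapped to $B$ form the *class* $B$. The class is *active* at time $t$ if $t\in B$ and it has a pending job. We process only active classes. Work given to a class always goes to a pending job of highest criticality in it.

Let $x_B(t)$ be the work received before time $t$ by those jobs of $B$, finished or not, whose criticality is at least $\ell(t)$. Average Rate would process this amount of work at speed $x_B(t)/|B|$. For a parameter $\lambda\ge0$, our first rule gives every active class the speed
$$\lambda\,x_B(t)/|B|.$$

**Claim 3.** For feasible implicit-deadline tasks, $\sum_{B\ni t}x_B(t)/|B|\le\gamma$ at all times.

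*Proof.* A job of task $\tau$ contributes only if $\chi_\tau\ge\ell(t)$ and its window contains $t$. Each task has at most one such job, and this job contributes at most $\gamma\,c_\tau(\ell(t))/T_\tau$. Now apply (2). ∎

Call a class $B$ *late* if one of its required jobs is unfinished at the end of $B$. If no class is ever late, the policy is correct. The following claim remains true when classes receive additional speed.

**Claim 4.** Suppose $B$ is late because of job $j$. Then $B$ is active throughout its interval, and all work given to it goes to jobs of criticality at least $\chi_j$. Moreover, $x_B(t)$ equals the total work given to $B$ before $t$, and for $t\le t'$ in $B$,
$$x_B(t')\ge e^{\lambda(t'-t)/|B|}\,x_B(t).$$

*Proof.* Since $B\subseteq W_j$, job $j$ is pending throughout $B$. No job of lower criticality in this class is therefore ever chosen. As $\chi_j\ge\ell(t)$, all work given to $B$ is counted in $x_B(t)$. Hence $x_B'\ge\lambda x_B/|B|$ almost everywhere. ∎

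### 3.2 Seeding

The first rule never starts a class, since initially $x_B=0$. We cannot give every class a fixed extra speed, because the number of active classes is not bounded in terms of $L$. Instead we keep $K$ *seeds*, each of speed $\beta$. At every time they go to the $K$ shortest active classes, one each, with ties broken in a fixed order.

A class must thus compete with all shorter ones. Only few of these have comparable length. The much shorter ones can absorb little work, except near the fewer than $L$ moments at which the prediction changes.

**Lemma 5.** Suppose the instance is feasible and $B$ is active throughout an interval $I\subseteq B$. Let $\nu$ be a positive integer, put $K_0=N\lceil\log_2(\nu|B|/|I|)\rceil$, and assume $K>K_0$. Then the fraction of $I$ in which $B$ has no seed is at most
$$\frac L\nu+\frac{1+2\gamma}{\beta(K-K_0)}.$$

*Proof.* Cut $I$ into $\nu$ half-open pieces of length $h=|I|/\nu$. Call a class *short* if its length is at most $h$. At any time, at most $K_0$ active classes have length in $(h,|B|]$. Whenever $B$ has no seed, all $K$ seeds are held by classes of length at most $|B|$. Short classes then receive total speed at least $\beta(K-K_0)$.

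Consider a piece on which $\ell(t)$ has a constant value $\ell$. Every job $j$ processed in this piece has $\chi_j\ge\ell$ and receives at most $c_j(\ell)$ work there. If its class is short, its window meets the piece and has length at most $\gamma h$. By (1), short classes receive at most $(1+2\gamma)h$ work in the piece. So $B$ lacks a seed there for time at most $(1+2\gamma)h/(\beta(K-K_0))$.

Finally, $\ell(t)$ is nonconstant on fewer than $L$ pieces. ∎

### 3.3 Summary of the Algorithm

> **Algorithm 1: Seed-and-Grow**
>
> **Input:** a $(\gamma,N)$-trimming, parameters $\lambda,\beta,K$, and jobs arriving online.
>
> **On arrival of a job:** add it to the class given by its trimmed window.
>
> **At each time $t$:**
> 1. Update $\ell(t)$ and the set of pending jobs.
> 2. Give each active class $B$ speed $\lambda x_B(t)/|B|$.
> 3. Give additional speed $\beta$ to each of the $K$ shortest active classes.
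> 4. In each active class, process a pending job of highest criticality.

Two choices of parameters give our main results. The calculations are in Appendix A.

**Theorem 6.** With suitable parameters, Seed-and-Grow is correct on every feasible implicit-deadline task system and uses speed at most $\ln\ln L+3\ln\ln\ln L+O(1)$.

**Theorem 7.** With suitable parameters, Seed-and-Grow is correct on every feasible instance of general jobs or sporadic tasks and uses speed at most $4\log_2L+O(\sqrt{\log L})$.

### 3.4 Other Extensions

Appendix D removes processor sharing at an arbitrarily small cost in speed. Appendix E extends both theorems to $m$ processors, with bounds independent of $m$. Appendix F treats semi-clairvoyant scheduling, where the optimal speedup was known to be $3/2$ for two levels [1].

## A Omitted Proofs from Section 3

*Proof of Theorem 6.* Assume $L\ge3$. Use Lemma 2(a) with $1/\delta=4+\lceil\ln\ln L\rceil$, so that $\gamma<2$. Set
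$$K_0=\frac{16}{\delta^2}\Big\lceil\log_2\frac{4L}\delta\Big\rceil,\qquad K=2K_0,\qquad\beta=\frac{20}{K_0},\qquad\lambda=\frac{\ln(K_0/\delta)}{1-\delta}.$$
By Claim 3, the speed used is at most
$$\gamma\lambda+\beta K=(1+O(\delta))\ln(K_0/\delta)+40=\ln\ln L+3\ln\ln\ln L+O(1).$$

Suppose a class $B$ is late, and let $I$ be its initial part of length $\delta|B|$. By Lemma 5 with $\nu=4L$, the class lacks a seed for at most a fraction $1/4+5/20=1/2$ of $I$. At the end of $I$ we thus have
$$x_B\ge\beta\delta|B|/2=10\delta|B|/K_0.$$
By Claim 4, $x_B$ grows by a factor of at least $e^{\lambda(1-\delta)}=K_0/\delta$ over the rest of $B$. It therefore exceeds $2|B|$ before $B$ ends, contradicting Claim 3. ∎

*Proof of Theorem 7.* Use Lemma 2(b). With $q=8+\lceil\sqrt{\log_2L}\rceil$, set
$$\lambda=0,\qquad\beta=\frac4{1-4/q},\qquad K=\lceil\log_2(Lq)\rceil+q.$$
The speed used is at most $\beta K=4\log_2L+O(\sqrt{\log L})$.

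Suppose $B$ is late because of job $j$. By Lemma 5 with $I=B$ and $\nu=Lq$, it lacks a seed for at most a fraction $1/q+9/(4q)<4/q$ of its interval. So it receives more than $4|B|$ work. By Claim 4, this work goes to jobs $k$ with $\chi_k\ge\chi_j$. Since $j$ is required, these jobs satisfy $p_k\le c_k(\chi_j)$. Their windows lie in one interval of length $4|B|$, which contradicts (1) at level $\chi_j$. ∎

## B Impossibility results for mixed-criticality scheduling

The policies in this section may know the whole instance. We use zero estimates for convenience. Adding a tiny amount to all estimates only enlarges the set of required jobs, and it changes the loads arbitrarily little.

**Theorem 8.** The optimal speedup for general jobs is at least $\log_2L-3$.

*Proof.* For all integers $0\le a<b\le L$, create a job with window $[a,b)$ and criticality $b$. Its estimate is $0$ at levels up to $a$, and $1/((b-a+1)\ln2)$ at all higher levels.

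At level $\ell$, only jobs with $a<\ell\le b$ contribute to (1). It suffices to check the intervals $[\ell-X,\ \ell-1+Y)$ for integers $X,Y\ge1$. The load of such an interval, multiplied by $\ln 2$, is at most
$$\sum_{u=0}^{X-1}\sum_{v=0}^{Y-1}\frac1{u+v+2}\le\int_0^X\!\!\int_0^Y\frac{dv\,du}{u+v}-\ln2\le(X+Y-1)\ln2.$$
For the first inequality, bound each term by the integral over its unit square. The first square has integral $2\ln2\ge\frac12+\ln2$. For the second, the integral equals $(X+Y)\ln(X+Y)-X\ln X-Y\ln Y$, which is at most $(X+Y)\ln2$. So the instance is feasible.

Now give every job its largest estimate as its real workload. Before time $b$, this scenario looks the same as the one in which all jobs released at time $b$ or later have workload $0$. That scenario has level at most $b$, so a correct policy must finish every job with deadline $b$. This holds for all $b$. Hence the policy finishes all jobs by time $L$, and its speed is at least
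$$\frac1{L\ln2}\sum_{k=1}^L\frac{L-k+1}{k+1}\ge\frac{\ln L-2}{\ln2}\ge\log_2L-3.\qquad∎$$

**Theorem 9.** The optimal speedup for implicit-deadline tasks is at least $\ln\ln L-O(1)$.

The construction is recursive. While a long job has received little work, its estimate stays small, and the adversary spends the remaining utilization on much shorter jobs. When the policy hurries on the long job, the adversary abandons it and releases a new one.

**Parameters.** Let $\kappa(\lambda)=\lambda/(e^\lambda-1)$, with $\kappa(0)=1$. Define $\lambda_0=0$ and $\lambda_i=\lambda_{i-1}+\kappa(\lambda_{i-1})$. Fix an integer $\Lambda\ge3$, and let $n$ be the first index with $\lambda_n\ge\Lambda-1$. Then $\lambda_n\le\Lambda$.

Since $\kappa$ is decreasing, at most $1+e^a/a$ terms of the sequence lie in $[a-1,a)$. Summing over $a=1,\dots,\Lambda-1$ gives $n=O(e^\Lambda/\Lambda)$. Put
$$M=2n\Lambda^2,\qquad R=\Lambda M^3,\qquad T_i=M^{2i}.$$

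**The task system.** For $0\le i\le n$ and $u\in\{0,1/M,\dots,1\}$ we define a system $S(i,u)$ with an ordered list of levels. If $i=0$ or $u=0$, it has one level and no tasks. Otherwise it is built as follows.

- Its levels are divided into $R$ consecutive *rounds*, and each round into $uM$ consecutive *stages*.
- Stage $k$ of a round consists of the levels and tasks of a fresh copy of $S(i-1,\,u-k/M)$.
- Each round has one task of its own, with period $T_i$. Its criticality is the last level of the round. Its estimate is $0$ at all levels before the round, $kT_i/M$ throughout stage $k$, and $uT_i$ at all later levels.

By induction, the left side of (2) is at most $u$ at every level of $S(i,u)$. So $S(n,1)$ is feasible. It has at most $(RM)^n=\exp(O(e^\Lambda))$ levels.

**The adversary.** To *play* a copy of $S(i,u)$ that has tasks, the adversary plays its rounds one after another. After the last round it releases nothing more from this copy.

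At the start of a round, it releases one job of that round's task, with real workload $uT_i$. Stage $k$ ends when this job has received $kT_i/M$ work. During stage $k$, the adversary plays the corresponding copy of $S(i-1,u-k/M)$. It abandons that play when the stage ends.

Write $\lambda=\lambda_{i-1}$, and let $\theta$ denote the time since the round began. Let $f(\theta)=(k-1)/M$ during stage $k$, and define
$$Z(\theta)=\int_0^\theta\big(\lambda f(z)+\kappa(\lambda)u\big)\,dz.$$
The round *ends* after the first stage $k$ at whose end
$$kT_i/M\ge Z(\theta),\tag{3}$$
or after its last stage if there is no such $k$.

**Claim 10.** Against a correct policy, no round of a copy of $S(i,u)$ is in play for longer than $T_i$. Every round that ends satisfies (3) at its end.

*Proof.* Suppose a round with task $\tau$ is in play for longer than $T_i$. Then its job is unfinished at its deadline. Change the scenario as follows. Release nothing after this deadline, and reduce the workload of the job of each enclosing round to the estimate of its current stage. None of these jobs has received that much work yet, so the policy behaves identically up to the deadline.

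The reduced workloads equal the estimates at level $\chi_\tau$. Every other released job belongs to $\tau$'s round, to a round inside it, or to a round whose levels precede it. Such a job has criticality at most $\chi_\tau$, so its workload is also at most its estimate at level $\chi_\tau$. The new scenario therefore has level at most $\chi_\tau$, and a required job misses its deadline. This is a contradiction.

For the second statement, it suffices to consider a round that completes its last stage, with (3) failing at all earlier stages. Since $Z$ is nondecreasing, $T_if\le Z$ throughout the round. Hence $Z'\le\lambda Z/T_i+\kappa(\lambda)u$ and $Z(0)=0$. For $\theta\le T_i$ this gives
$$Z(\theta)\le\kappa(\lambda)\,uT_i\,\frac{e^\lambda-1}\lambda=uT_i,$$
where the fraction is read as $1$ if $\lambda=0$. So (3) holds at the last stage. ∎

**Claim 11.** Let the policy be correct and have speed $s\le\Lambda$. If a copy of $S(i,u)$ is played for time $t\le T_{i+1}$, then during this time its jobs receive work at least
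$$(\lambda_iu-i/n)\,t-\Lambda T_i.$$

*Proof.* We use induction on $i$. The bound is negative if $i=0$ or $u=0$. If all $R$ rounds have ended, their own jobs have received at least $RT_i/M=\Lambda T_{i+1}$ work, which suffices.

Otherwise, consider a round that ended after $k$ stages and time $\theta$. Each stage lasted at most $T_i$, so the induction hypothesis applies to it with parameter $u-f-1/M$. The work done on the jobs of this round while it was in play is therefore at least
$$\frac{kT_i}M+\int_0^\theta\Big(\lambda\big(u-f(z)-\tfrac1M\big)-\frac{i-1}n\Big)dz-k\Lambda T_{i-1}.$$
By (3) and $\lambda+\kappa(\lambda)=\lambda_i$, this is at least
$$\Big(\lambda_iu-\frac{i-1}n-\frac\Lambda M\Big)\theta-k\Lambda T_{i-1}.$$
Since $kT_i/M\le s\theta\le\Lambda\theta$, we have $k\Lambda T_{i-1}\le\Lambda^2\theta/M$. Moreover, $(\Lambda+\Lambda^2)/M\le1/n$. So the round accounts for at least $(\lambda_iu-i/n)\theta$ work.

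By Claim 10, the rounds that have ended cover all but at most $T_i$ of the time $t$. Summing over them and using $\lambda_iu\le\Lambda$ proves the claim. ∎

*Proof of Theorem 9.* Play $S(n,1)$ for time $T_{n+1}$ against a correct policy of speed $s$. Either $s>\Lambda$, or Claim 11 gives
$$s\ge\lambda_n-1-\Lambda/M^2\ge\Lambda-3.$$
The system has $\exp(O(e^\Lambda))$ levels. For large $L$ we can thus choose $\Lambda=\ln\ln L-O(1)$ so that it has at most $L$ levels, and add unused levels on top. ∎

## C A shrinking lemma

*Proof of Lemma 2.* (a) Let $g$ be the largest integer power of two that is at most $\delta|W|$. Round both endpoints of $W$ inward to multiples of $g$. This removes at most $2\delta|W|$.

If the image has length in $(h,2h]$, then $|W|>h$, and so $g>\delta h/2$. Its endpoints are therefore multiples of the least power of two exceeding $\delta h/2$. If the image contains $t$, they lie in $(t-2h,t]$ and $(t,t+2h]$, respectively. There are at most $4/\delta$ choices for each.

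(b) Map $W$ to a longest dyadic interval $B\subseteq W$. Let $P$ be the dyadic parent of $B$. Let $P'$ be the dyadic interval of length $|P|$ that is adjacent to $P$ and touches $B$. The window $W$ contains $B$ but contains neither $P$ nor $P'$. Hence $W\subseteq P\cup P'$, which has length $4|B|$. Exactly one dyadic interval with length in $(h,2h]$ contains a given time. ∎

## D Running one job at a time

Shorten every window by a small $\eta>0$ at its right end before trimming. A fixed instance has a positive minimum window length. So this changes $\gamma$, and the length $4|B|$ in Lemma 2(b), by factors arbitrarily close to 1. The inequalities in Appendix A have room for this change. We obtain a sharing policy, of speed $s$ arbitrarily close to the original one, that finishes required jobs at least $\eta$ early.

Simulate this policy on a clock that advances as fast as possible but never passes real time. Whenever the simulation needs to process a job beyond the work it has really received, pause the simulation. Then run that job alone at speed $s'>s$, for $\xi$ more units of work or until it finishes. The simulation thus learns every completion in time.

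A simulated period of length $\Delta$ involves $O(1+\Delta)$ jobs, where the constant depends on the instance. It requests at most $s\Delta+O(\xi(1+\Delta))$ real work. For small $\xi$ this is at most $s'\Delta+O(\xi)$. So the simulation never lags by more than $O(\xi)\le\eta$, and all required jobs meet their deadlines.

## E Extension to several processors

On $m$ processors of speed $s$, with sharing and migration, each job has rate at most $s$ and the rates sum to at most $ms$. Feasibility implies $c_j(\chi_j)\le|W_j|$. It also implies (1) and, for implicit deadlines, (2), with their right sides multiplied by $m$.

**Theorem 12.** For every $m$, speed $\ln\ln L+3\ln\ln\ln L+O(1)$ suffices for implicit-deadline tasks, and speed $8\log_2L+O(\sqrt{\log L})$ suffices in general.

*Proof.* Order each class by decreasing criticality, and call its first $m$ pending jobs *candidates*. Give $mK$ seeds to the candidates of active classes, one each, in order of increasing class length. Distribute the budget $\lambda x_B/|B|$ of an active class to its pending jobs in order, at most $\lambda\gamma$ to each.

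Claim 3 now holds with bound $\gamma m$, so speed $\lambda\gamma+\beta K$ suffices. The proof of Lemma 5, with seed counts and loads multiplied by $m$, bounds the time in which some candidate of $B$ lacks a seed. Suppose $B$ is late because of $j$.

For general jobs, use the parameters of Theorem 7 with $\beta$ doubled. All candidates of $B$ then have seeds for more than $8|B|/\beta$ time. Job $j$ is a candidate for at most $p_j/\beta\le4|B|/\beta$ of this time. In the remainder, $m$ jobs ahead of $j$ run at speed $\beta$. They receive more than $4m|B|$ work, contradicting feasibility.

For implicit deadlines, use the parameters and the interval $I$ from the proof of Theorem 6. Let $y\le x_B$ be the work received by $j$ and the jobs ahead of it. Let $\rho$ be the minimum of $m$ and the number of these jobs pending at the end of $I$. At that time the seeds ensure $y\ge10\rho\delta|B|/K_0$.

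Afterwards, $j$ gets its full share $\lambda\gamma$ for at most $p_j/(\lambda\gamma)\le|B|/\lambda$ time. At all other times the whole budget goes to $j$ and the jobs ahead of it, so $y'\ge\lambda y/|B|$. At these times we also have $y\le\gamma\rho|B|$. This follows from Claim 3 if $\rho=m$, and from the budget being less than $\rho\lambda\gamma$ if $\rho<m$. These times have total length at least $(1-\delta-1/\lambda)|B|$. Therefore
$$\gamma\ge\frac{10\delta}{K_0}\,e^{\lambda(1-\delta)-1}=\frac{10}e>2,$$
a contradiction. ∎

## F Extension to semi-clairvoyant scheduling

In this variant, each job announces on release the least $\ell$ with $p_j\le c_j(\ell)$. Let $\ell(t)$ be the largest level announced so far. The proof of Theorem 8 applies unchanged, and here its leading constant is optimal.

**Theorem 13.** For semi-clairvoyant general jobs on one processor, speed $\log_2L+O(\sqrt{\log L})$ suffices.

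*Proof.* Let $q=8+\lceil\sqrt{\log_2L}\rceil$, $\mu=1/(1-6/q)$ and $s=\mu(\log_2(Lq)+3)+q$. Put $w_j=c_j(\ell(r_j))\ge p_j$ and $a_j(t)=\max\{t-r_j,\,d_j-t\}$. Within its window, a pending job requests the rate
$$\frac{\mu\,w_j}{2\ln2\cdot a_j(t)}.$$
This function integrates to $\mu w_j$ over $W_j$, and it is at most $\mu/\ln2$ times the average rate $w_j/|W_j|$. Grant requests in order of increasing window length until the speed $s$ is used up.

Suppose a required job $j$ does not finish, and let $h=|W_j|/(Lq)$. By (1) at level $\ell(t)$, the requesting jobs $k$ with $a_k(t)\le a$ satisfy $\sum w_k\le2a$. Those with window length in $(h,|W_j|]$ have $a_k(t)\in[h/2,|W_j|]$. For these jobs, summation by parts gives
$$\sum_k\frac{w_k}{a_k(t)}\le2+\int_{h/2}^{|W_j|}\frac{2a}{a^2}\,da=2+2\ln(2Lq).$$
They thus request at most $s-q$ in total. Whenever the request of $j$ is not fully granted, jobs with windows of length at most $h$ receive speed at least $q$.

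Cut $W_j$ into $Lq$ pieces of length $h$. As in Lemma 5, these short jobs receive at most $3h$ work in a piece on which $\ell(t)$ is constant, and there are fewer than $L$ other pieces. So the request of $j$ is fully granted outside a fraction $4/q$ of its window. It receives work at least
$$\mu w_j\Big(1-\frac4{q\ln2}\Big)\ge w_j\ge p_j,$$
a contradiction. ∎
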